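# Unimodal Regression in the Plane: A Prefix Algorithm and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies weighted $L_1$ and $L_2$ unimodal regression with several independent variables, where the fit must increase coordinatewise toward an unknown mode. For $n$ points in the plane lying on $r$ horizontal lines, we find an exact regression in $O(nr\log^3 n)$ arithmetic operations. This is $O(n^{3/2}\log^3 n)$ for complete grids and $O(n^2\log^3 n)$ for arbitrary points. Refitting at every mode has exponents 2 and 3, even if each isotonic regression takes linear time. The saving comes from a planar prefix algorithm, which finds the norms of the isotonic regressions of all initial segments in $O(n\log^3 n)$ operations. Assuming the Strong Exponential Time Hypothesis (SETH), neither of our exponents can be lowered, even for polynomially bounded integer weights and values. In each fixed dimension $d\ge4$, with repeated design points allowed, SETH excludes time $O(n^{d+1-\varepsilon})$ for such data, so there refitting has the optimal exponent.

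**Keywords and phrases:** bivariate unimodal regression, orthounimodality, prefix isotonic regression, median regression, segment merging, orthogonal vectors, SETH

## 1 Introduction

Consider $n$ observations $(z_i,y_i,w_i)$, with design points $z_i\in\mathbb R^d$, real values $y_i$ and weights $w_i\ge0$. Design points may repeat. For $\mu\in\mathbb R^d$, write $z\preceq_\mu z'$ if each coordinate of $z'$ lies in the closed interval between the corresponding coordinates of $z$ and $\mu$. For $p\in\{1,2\}$, an *$L_p$ unimodal regression* is a mode $\mu$ and values $\hat y_i$ that minimize

$$\sum_{i=1}^n w_i|y_i-\hat y_i|^p \tag{1}$$

subject to $\hat y_i\le\hat y_j$ whenever $z_i\preceq_\mu z_j$. We call (1) the *norm* of the fit. For $d=1$ this is ordinary unimodal regression, and for $d\ge2$ the shape is known as orthounimodality [8]. It is a natural model for the response to a combination of drugs, each of which helps up to some dose and harms beyond it.

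Moving $\mu$ slightly, so that it shares no coordinate with a design point, can only remove constraints. We therefore consider only such modes. The $2^d$ orthants around $\mu$ are then independent isotonic regression problems, and there are $O(n^d)$ essentially different modes.

The question is how much work these modes can share. Stout [16] showed that on a line they can share nearly all of it, so that an unknown mode costs no more than a known one. We answer the question in the plane, and in dimensions four and higher, subject to SETH for the lower bounds.

- If planar data lie on $r$ horizontal lines (*rows*), then $O(nr\log^3n)$ operations suffice (Theorem 2).
- Under SETH this has the best exponent for $r\le n^\beta$, for every $0<\beta\le1$. For $\beta\le1/2$ this holds even for complete grids (Theorem 3).
- Under SETH, for every fixed $d\ge4$ there is no $O(n^{d+1-\varepsilon})$ algorithm (Theorem 4).

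Thus in the plane the search over one coordinate of the mode is almost free, while the search over the other must be paid for in full. From dimension four on, every coordinate must be paid for.

Section 2 reviews earlier work. Section 3 develops planar prefix isotonic regression, and Section 4 applies it. Section 5 gives the lower bounds, with the proof for $d\ge4$ in Appendix A. Section 6 lists what remains open.

Upper bounds count arithmetic operations and comparisons on reals, and lower bounds are for the word RAM. Section 4 explains why the two are comparable.

## 2 Previous Work

Early univariate algorithms, such as [12], refit the data for each candidate mode. Stout [16] replaced this by two prefix isotonic regressions, obtaining $\Theta(n)$ time for $L_2$ and $\Theta(n\log n)$ for $L_1$. Agarwal, Phillips and Sadri [2] gave a near-linear $L_2$ algorithm for an unknown mode on a tree.

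Bivariate work has mainly concerned a fixed ordering. Dykstra and Robertson [9] gave an iterative method. Spouge, Wan and Wilbur [15] found the exact $L_2$ isotonic regression on a grid in $O(n^2)$ time. Stout [17] obtained $O(n^2\log n)$ for arbitrary planar points, and for $L_1$ obtained $O(n\log n)$ on grids and $O(n\log^2n)$ in general. Fernandes [11] recently proposed a dynamic program for $L_1$ on grids. Chun, Sadakane and Tokuyama [6] studied unimodal approximation of pixel terrains under restrictions on the shape of the level sets.

For polynomially bounded integer data, partitioning [17] reduces isotonic regression in any fixed dimension to $O(\log n)$ rounds of minimum cuts, on graphs of near-linear total size [18]. The result is exact for $L_1$ and has inverse polynomial error for $L_2$. With the flow algorithm of [5] this takes $n^{1+o(1)}$ time, so refitting at every mode takes $n^{d+1+o(1)}$.

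We know of no published multivariate algorithm that improves on the exponent of refitting, nor of a lower bound. The planar bounds compare as follows.

| Design | Refitting, $L_1$ | Refitting, $L_2$ | Refitting, integer data | This paper | Excluded by SETH |
|---|---|---|---|---|---|
| complete grid | $n^2\log n$ | $n^3$ | $n^{2+o(1)}$ | $n^{3/2}\log^3n$ | $n^{3/2-\varepsilon}$ |
| arbitrary points | $n^3\log^2n$ | $n^4\log n$ | $n^{3+o(1)}$ | $n^2\log^3n$ | $n^{2-\varepsilon}$ |

Several ingredients come from elsewhere. Passing derivatives of convex costs from point to point is standard on paths and trees [13, 14]. At a fixed threshold, our recurrence is a form of the usual dynamic program for a best staircase, as in [15]. The potential function in Lemma 2 is that of Farach and Thorup [10]; see also [4]. Hiding arbitrary data beneath a large regular term, which is cancelled elsewhere, is an idea of Abboud and Dahlgaard [1]. The use of one hub per coordinate in Appendix A follows hardness proofs for incremental flow [7].

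## 3 Prefix Isotonic Regression

Combine observations at the same point by adding their losses; for simplicity we still write $n$ for the number of points. Sort the points by first coordinate, breaking ties by the second, and let $\mathrm{row}(i)\in\{1,\dots,r\}$ be the rank of the row of $z_i$. Then $z_i\le z_j$ coordinatewise exactly when $i\le j$ and $\mathrm{row}(i)\le\mathrm{row}(j)$.

The *prefix problem* is to find, for every $k$, the norm $\mathrm{dist}(k)$ of the isotonic regression of $z_1,\dots,z_k$.

Let $\mathrm{lo}$ and $\mathrm{hi}$ be the smallest and largest data values. Fitted values may be restricted to $[\mathrm{lo},\mathrm{hi}]$. Let $\ell_i$ be the loss at $z_i$, and let $g_i$ be its right derivative, a nondecreasing function on $[\mathrm{lo},\mathrm{hi})$.

### 3.1 A Recurrence

Each row holds a function $h$, which we think of as a supply. Each new point sends a demand $v$ down through the rows. Put $h_{0,j}=0$ and $v_{i,r+1}=0$. For $i=1,\dots,n$ and $j=r,\dots,1$, define

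$$G_{ij}=h_{i-1,j}-v_{i,j+1}-[j=\mathrm{row}(i)]\,g_i,\qquad h_{ij}=\max(G_{ij},0),\qquad v_{ij}=\max(-G_{ij},0). \tag{2}$$

By induction, $G_{ij}$ is right-continuous, piecewise affine and nonincreasing. Let $\tau_{ij}$ be the first $t$ with $G_{ij}(t)\le0$, or $\mathrm{hi}$ if there is none.

**Lemma 1.** *For every $k$,*

$$\mathrm{dist}(k)=\sum_{i\le k}\Big(\ell_i(\mathrm{hi})-\int_{\rm lo}^{\rm hi}v_{i,1}\Big).$$

*Set $f_{k+1,j}=\mathrm{hi}$ and $f_{i,0}=\mathrm{lo}$. For $i=k,\dots,1$ and $j=1,\dots,r$, set $f_{ij}=\mathrm{median}(f_{i,j-1},\tau_{ij},f_{i+1,j})$. Then $\hat y_i=f_{i,\mathrm{row}(i)}$ is an isotonic regression of the first $k$ points.*

*Proof:* Let $R_{ij}(u)=\int_u^{\rm hi}h_{ij}$ and $V_{ij}(u)=\int_{\rm lo}^uv_{ij}$. There is a constant $e_{ij}$ such that

$$R_{i-1,j}+V_{i,j+1}+[j=\mathrm{row}(i)]\,\ell_i=e_{ij}+R_{ij}+V_{ij}, \tag{3}$$

because both sides have derivative $-G_{ij}$. Evaluating at $\mathrm{hi}$ and summing over $j$ gives $\sum_je_{ij}=\ell_i(\mathrm{hi})-V_{i,1}(\mathrm{hi})$.

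Any isotonic fit of the first $k$ points extends to a $k\times r$ array $f$ that is nondecreasing in both indices. To extend it, take in each cell the largest value that the cell dominates, or $\mathrm{lo}$ if there is none. Give the array the boundary values in the statement. Evaluate (3) at $f_{ij}$ and sum over all cells:

$$\sum_{i\le k}\ell_i(f_{i,\mathrm{row}(i)})=\sum e_{ij}+\sum\big[R_{ij}(f_{ij})-R_{ij}(f_{i+1,j})\big]+\sum\big[V_{ij}(f_{ij})-V_{ij}(f_{i,j-1})\big].$$

Every bracket is nonnegative, so the norm is at least $\sum e_{ij}$.

For the array in the statement, induction gives $f_{i,j-1}\le f_{i+1,j}$, and hence $f_{i,j-1}\le f_{ij}\le f_{i+1,j}$. If $f_{ij}<f_{i+1,j}$ then $f_{ij}\ge\tau_{ij}$, and $R_{ij}$ vanishes from $\tau_{ij}$ on. If $f_{ij}>f_{i,j-1}$ then $f_{ij}\le\tau_{ij}$, and $V_{ij}$ vanishes up to $\tau_{ij}$. Thus every bracket is zero. □

The recurrence has $nr$ steps. We will obtain all of the norms while carrying out only $O(n\log n)$ steps, each on a block of rows.

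### 3.2 Merging and Cutting Functions

A *record* $(x,\pi)$ consists of a key $x\in[\mathrm{lo},\mathrm{hi}]$ and an affine function $\pi$. A set of records stands for the function $t\mapsto\sum_{x\le t}\pi(t)$, so functions are added by taking unions. An observation with value $y$ and weight $w$ contributes to $-g_i$

- the record $(\mathrm{lo},-2w(t-y))$ for $L_2$, and
- the records $(\mathrm{lo},w)$ and $(y,-2w)$ for $L_1$.

Records are ordered by key, with ties broken by time of creation. Each set is a 2-3 tree with subtree sums, so it can be split, concatenated or evaluated in logarithmic time.

The sets are attached to a balanced binary *row tree*, whose leaves are the rows in order. A node $\nu$ has a set $C_\nu$ and a number $\tau_\nu$. Let $S_\nu$ be the function given by all records at $\nu$ and its descendants. The node also stores the largest of these records and the sum of their affine functions.

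There are two operations. A *merge* replaces two sets by their union. The operation $\mathrm{cut}(\nu,\sigma)$ applies when $G=S_\nu$ is nonincreasing on $[\mathrm{lo},\sigma)$, and proceeds as follows.

1. Let $\tau$ be the first $t\in[\mathrm{lo},\sigma)$ with $G(t)\le0$, or $\sigma$ if there is none.
2. Move all records with key at least $\tau$ from the subtree of $\nu$ to a new set $O$.
3. Let $q$ be the sum of the affine functions of the records that remain. Insert $(\tau,-q)$ into $C_\nu$ and $(\tau,q)$ into $O$.
4. Set $\tau_\nu=\tau$ and return $O$.

Afterward $S_\nu=G\cdot[t<\tau]$ and $O=G\cdot[t\ge\tau]$. A cut changes nothing to the left of $\tau$. To the right of $\tau$, the functions at the descendants of $\nu$ may become meaningless.

**Lemma 2.** *Starting from empty sets, any $M=n^{O(1)}$ merges, cuts, insertions of a record and discards of a set take $O(M\log^2n)$ time in total.*

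*Proof:* A merge or cut moves an upper segment of the union of several sets into one set $O$. Call a maximal stretch of consecutive moved records from the same source a *run*. We move the runs from the top down. The stored maxima give the largest remaining record, and the largest one in any other set. A split, a concatenation and an update of the row tree then move everything above the latter, in $O(\log n)$ time.

A cut must also decide when to stop. A key $x$ satisfies $x\ge\tau$ exactly when $x\ge\sigma$ or $G(x)\le0$. At or above the largest remaining key, $G$ can be evaluated in $O(\log n)$ time from the sum stored at $\nu$ and the set $O$. We continue while the largest remaining key is at least $\tau$.

A binary search in $O$, taking $O(\log^2n)$ time, then locates $\tau$ between consecutive keys, where $G$ is a single affine function. This determines $\tau$. Any records of $O$ with key below $\tau$ came from the last move, and are returned to their source. An operation with $s$ runs therefore takes $O(s\log n+\log^2n)$ time.

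It remains to count runs. Rank all $N=O(M)$ records ever created from 1 to $N$. The *gap* of a record is its rank minus the rank of its predecessor in its current set, the latter being 0 if there is no predecessor. Let $\Phi\ge0$ be the sum of the base 2 logarithms of the gaps. An insertion raises $\Phi$ by at most $\log N$, and a discard does not raise it.

Moving $s$ runs changes only the gaps of their lowest records. Number the runs from the top, and let these gaps become $\gamma_1,\dots,\gamma_s$. Runs $j$ and $j+1$ have different sources. Hence, for $j\le s-2$, the old gap was at least $\gamma_j+\gamma_{j+1}\ge2\sqrt{\gamma_j\gamma_{j+1}}$. Summing logarithms shows that $\Phi$ falls by at least $s-2-2\log N$. The total number of runs is therefore $O(M\log N)$. □

### 3.3 Deferring the Demands

Let $h$ be a nonnegative vector indexed by consecutive rows, with total $|h|$, and let $v\ge0$. Write $h\ominus v$ for the result of removing $v$ from $h$ as far as possible, taking from the highest rows first. Then

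$$|h\ominus v|=\max(|h|-v,0),\qquad (h\ominus v)\ominus v'=h\ominus(v+v'). \tag{4}$$

We apply this pointwise in $t$. In (2), point $i$ leaves the rows above $\mathrm{row}(i)$ unchanged. On any block of rows below $\mathrm{row}(i)$, an entering demand $v$ changes $h$ to $h\ominus v$ and leaves as $\max(v-|h|,0)$.

So the outgoing demand depends only on the total of the block, and demands can be accumulated and applied to the individual rows later. Figure 1 does this, keeping the accumulated demand at node $\nu$ as $-C_\nu$.

```
{feed(ν, O, σ): merge O into C(ν), then return cut(ν, σ)}

every C(ν) is empty, every τ(ν) = hi, dist(0) = 0
do i = 1, n
    for each proper ancestor ν of leaf row(i), from the root down
        O = C(ν);  C(ν) = empty                 {push the demand down}
        O = feed(upper child of ν, O, τ(ν))
        O = feed(lower child of ν, O, τ(ν))
        discard O;  τ(ν) = hi
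    O = feed(leaf row(i), records of -g_i, hi)
    for each maximal subtree ν whose rows are below row(i), highest first
        O = feed(ν, O, hi)
    dist(i) = dist(i-1) + loss_i(hi) + (integral of O over [lo, hi))
    discard O
enddo
```

Figure 1: Planar Prefix Isotonic Regression

**Theorem 1.** *For $n$ weighted observations in the plane on $r$ rows, and for $L_1$ or $L_2$, Figure 1 computes all of the prefix norms in $O(n\log^3n)$ operations. The regression of any one prefix can be found in $O(nr\log^2n)$ operations.*

*Proof:* Let $h(t)\ge0$ be a vector indexed by the rows under $\nu$. We define recursively what it means for $\nu$ to *represent $h$ on $[\mathrm{lo},\sigma)$*. First, $S_\nu$ must equal $|h|$ and be nonincreasing on that interval. Second, if $\nu$ is internal and $\sigma'=\min(\sigma,\tau_\nu)$, then

- $h=0$ on $[\sigma',\sigma)$, and
- on $[\mathrm{lo},\sigma')$ the children represent the two parts of some vector $h'$, the function $P=-C_\nu$ is nonnegative and nondecreasing, and $h=h'\ominus P$.

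This property passes to shorter intervals, and it does not depend on records with key at least $\sigma$.

We first show what a feed does. Suppose that on $[\mathrm{lo},\sigma)$ the node $\nu$ represents $h$, and $O=-v$ with $v$ nonnegative and nondecreasing. We claim that after $\mathrm{feed}(\nu,O,\sigma)$:

- $\nu$ represents $h\ominus v$, extended by zero, on all of $[\mathrm{lo},\mathrm{hi})$;
- the returned set equals $-\max(v-|h|,0)$ on $[\mathrm{lo},\sigma)$.

The function being cut is $|h|-v$, which is nonincreasing. This gives the claims about $S_\nu$ and the returned set, and shows that $h\ominus v=0$ on $[\tau,\sigma)$. If $\nu$ is internal then $\tau\le\sigma'$, since $h$ vanishes on $[\sigma',\sigma)$. On $[\mathrm{lo},\tau)$ the children are unchanged and $-C_\nu$ has become $P+v$. The claim now follows from (4).

The loop invariant is that the root represents $(h_{i-1,j})_j$ on $[\mathrm{lo},\mathrm{hi})$ at the start of iteration $i$. Suppose that $\nu$ represents $h$ on the whole interval when its demand is pushed down. By the claim, its children then represent $h'\ominus P$ on $[\mathrm{lo},\tau_\nu)$ and zero beyond, which is $h$.

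After the first inner loop, therefore, the leaf $\mathrm{row}(i)$ and all subtrees hanging from its path represent their true supplies. The feed at the leaf is exactly step (2). The remaining feeds carry out (2) on the blocks below it, and return $-v_{i,1}$. Nodes on the path have empty sets and $\tau_\nu=\mathrm{hi}$, so the root again represents the true supplies. Lemma 1 shows that $\mathrm{dist}(i)$ is correct.

There are $O(n\log n)$ operations and records. Each integral is found by scanning records that are then discarded. Lemma 2 gives the time bound.

To find one regression, evaluate (2) directly, with one feed at a leaf for each pair $(i,j)$. Save the numbers $\tau_{ij}$ and apply Lemma 1. By Lemma 2 this takes $O(nr\log^2n)$ operations. □

## 4 Unimodal Regression

The rows divide the plane into $r+1$ horizontal strips. Fix the strip containing the mode. As the mode moves from left to right, its southwest quadrant runs through prefixes of the points below the strip. After reflections, the same is true of the other three quadrants. This gives Figure 2.

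```
{a: vertical strip containing the mode;  b: horizontal strip}

do b = 0, r
    find SW(a,b) for all a by Figure 1, using the points below strip b
    find SE(a,b), NW(a,b), NE(a,b) in the same way, after reflection
    keep the best (a,b) so far for SW + SE + NW + NE
enddo
recover the four isotonic regressions of the best (a,b)
```

Figure 2: Planar Unimodal Regression

There are $4(r+1)$ prefix computations and four recoveries, so Theorem 1 yields the following.

**Theorem 2.** *An exact $L_1$ or $L_2$ unimodal regression of $n$ weighted observations in the plane, lying on $r$ rows, can be found in $O(nr\log^3n)$ operations.* □

We always have $r\le n$. For a complete grid, exchanging the axes if necessary gives $r\le\sqrt n$.

The algorithm does not rely on large numbers. For a fixed $t$, a cut either leaves the sum under a node in place or passes all of it on. Hence each affine piece of a function being cut, on the interval where the cut examines it, is a sum of pieces of distinct $-g_i$. For polynomially bounded integer data, every key is thus a ratio of polynomially bounded integers. On a word RAM the same time bound then gives the $L_1$ norm exactly, and the $L_2$ norm to any fixed inverse polynomial accuracy. The lower bounds below apply at that accuracy.

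## 5 Lower Bounds

In the *$k$-orthogonal vectors* problem ($k$-OV) we are given $k$ lists of $N$ vectors in $\{0,1\}^D$. We must decide whether one vector can be chosen from each list so that no coordinate is 1 in all of them. The *$k$-OV hypothesis* says that, for every $\varepsilon>0$, this cannot be done in $O(N^{k-\varepsilon}\mathrm{poly}(D))$ time. SETH implies it for every $k\ge2$ [19, 20]. The recent refutation of the 3SUM and APSP hypotheses does not affect these hypotheses [3].

### 5.1 Forces and Selectors

A *force* $\varphi$ is an observation with value $-\mathrm{sign}(\varphi)V$, where $V$ is a large integer. Its weight is $|\varphi|$ for $L_1$ and $|\varphi|/(2V)$ for $L_2$. Its loss at a fitted value $f$ is

$$|\varphi|V/p+\varphi f+\text{error}.$$

The error is always nonnegative, and it is at most $|\varphi|f^2/(2V)$ when $|f|\le V$. We may therefore treat a force as a constant plus the linear cost $\varphi f$. This is valid for lower bounds on a norm. For a given fit with polynomially bounded values, a polynomially large $V$ makes the total error as small as we need.

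Given integers $A_1,\dots,A_d$, say that $\mu$ has *type* $a=(a_1,\dots,a_d)$ if $1\le a_i\le A_i$ and $|\mu_i-2a_i|<1$ for all $i$. Call a data set a *core* for a nonnegative integer function $I(a)$ if the following holds. There are a known constant $C$, known integer functions $F_i$ and a known $\delta>0$ such that, for every mode of type $a$, with

$$\Gamma(a)=C+\sum_iF_i(a_i)-\delta I(a),$$

- every fit has norm at least $\Gamma(a)-\delta/10$, and
- some fit with values in $[-Z,Z]$ has norm at most $\Gamma(a)+\delta/10$.

Here $Z$ is an integer, and $Z$, $|C|$, $|F_i|$, $\delta$ and $1/\delta$ are polynomially bounded.

**Lemma 3.** *Let $d\ge2$ be fixed. By adding $O(\sum A_i)$ observations on $d$ axis-parallel lines to a core, one obtains data whose optimal norm is within $\delta/5$ of $C'-\delta\max_aI(a)$, for a known $C'$. This remains true if polynomially many further observations, with value 0 and small enough inverse polynomial weight, are added anywhere.*

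*Proof:* On line $i$, coordinate $i$ takes the values $1,\dots,2A_i+1$. The other coordinates equal a negative number smaller than every coordinate of the core. At odd positions put a *wall*, with value $-Z-2$ and weight $W$. At position $2a$ put a *spike*, with value $-Z-1$ and weight $\omega_{i,a}=H+F_i(a)$. Here $H$ is an integer with $H\ge|C|+d\max|F_i|+\delta$. Let $\Omega$ be the total weight of the spikes, and let $C'=\Omega-dH+C$.

Unless $|\mu_i-2a|<1$, spike $a$ is constrained to lie at or below the next wall toward $\mu$. These pairs are disjoint. For $W\ge\max\omega$, a pair with spike weight $\omega$ costs at least $\omega-\omega^2/W$ in either metric. Choose $W$ so that the terms $\omega^2/W$ total at most $\delta/10$.

A mode of type $a$ thus has norm at least $C'-\delta I(a)-\delta/5$. A mode with no type frees at most $d-1$ spikes, and by the choice of $H$ has norm at least $C'$.

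Conversely, for a mode of type $a$, use the given fit on the core. Fit the $d$ free spikes exactly, and give the other points of the lines the value $-Z-2$. This is feasible, because no core point lies below a point of the lines, and different lines are incomparable. Its norm is at most $C'-\delta I(a)+\delta/10$.

Give any further point the largest fitted value below it, or $-Z-2$ if there is none. With small enough weights these points cost at most $\delta/10$ in total. □

In our constructions the values are integers and the weights have a polynomially bounded common denominator. Scaling the weights makes them integers and makes $\delta\ge10$. The optimal norm, even with additive error 1, then determines $\max I$.

### 5.2 The Plane

**Lemma 4.** *For $a\le A$, $b\le B$ and $t\le T$, let $P_{a,t}$ and $Q_{b,t}$ be vectors in $\{0,1\}^E$, with every $P_{a,t}\ne0$. Let $I(a,b)$ be the number of $t$ with $P_{a,t}\cdot Q_{b,t}>0$, and let $m=T(E+1)$. For $L_1$ or $L_2$, a core for $I$ can be built in $O((A+B)m)$ time. Its design points are distinct and lie on $O(m+B)$ rows and $O(m+A+B)$ columns.*

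*Proof:* Put $L=A+B+1$ and $K=10TE$. For $L_1$ let every $s_k=1$. For $L_2$ let $s_1=s_{E+1}=K$, and $s_k=1$ otherwise.

*Chains.* Number the pairs $(t,k)$, with $t\le T$ and $k\le E+1$, lexicographically as $\iota=1,\dots,m$. Place chain point $\iota$ at $(\iota-m-L-2,\ \iota-m-1)$. The points with a common $t$ form a *segment*. Each chain point has an *anchor*:

- For $L_2$, the anchor is one observation at the chain point, with value $2t$ and weight $2s_k$.
- For $L_1$, the chain point carries the force $-4L$. In its row, columns $-L-1,\dots,-2$ hold observations with weight 2 and values $2t-1,\dots,2t-L$. Column $-1$ holds the force $2L$.

Reflect all of this in the lines $x=A+1$ and $y=B+1$, obtaining four chains.

*Bands.* In every row containing chain points $(t,k)$, put the force $4s_k$ at $x=2a-1$, for $a=1,\dots,A+1$. In every column containing chain points $(t,k)$, put the force $4s_k$ at $y=2b-1$, for $b=1,\dots,B+1$. This creates bottom, top, left and right bands.

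For a vector $P$, write $\nabla P(k)=P(k)-P(k-1)$, where $P(0)=P(E+1)=0$. Set $P_{0,t}=P_{A+1,t}=0$ and $Q_{0,t}=Q_{B+1,t}=0$. Add $\nabla P_{a,t}(k)-\nabla P_{a-1,t}(k)$ to the forces of the bottom band, and $\nabla Q_{b,t}(k)-\nabla Q_{b-1,t}(k)$ to those of the left band. All band forces remain positive.

*Reduction to the chains.* Fix a mode of type $(a,b)$, and let $u$ be the fitted value at a chain point. The band forces in its row and column, within its quadrant, have fitted values at least $u$. Their cost is therefore at least $u$ times their sum. That sum telescopes to $4s_k\lambda+\nabla\gamma(k)$, where $\lambda$ and $\gamma$ are as follows.

| Quadrant | $\lambda$ | $\gamma$ |
|---|---|---|
| SW | $a+b$ | $P_{a,t}+Q_{b,t}$ |
| SE | $A+1-a+b$ | $-P_{a,t}$ |
| NW | $a+B+1-b$ | $-Q_{b,t}$ |
| NE | $A+B+2-a-b$ | $0$ |

For $L_1$, let the fitted values along the anchor be $u\le f_1\le\dots\le f_{L+1}$. Up to a constant, the anchor costs at least

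$$-4Lu+2Lf_{L+1}+2\sum_{j=1}^L|f_j-2t+j|\ \ge\ -2Lu+2\sum_{j=1}^L|u-2t+j|,$$

with equality when all of these fitted values agree. The right side is convex in $u$. It has slope $-4j$ when $u-2t\in(-j-1,-j)$, for $0\le j\le L$.

Write $u=2t-\lambda+\xi_k$. In either metric, the cost of the anchor plus $4s_k\lambda u$ is

$$-2s_k\lambda^2+(\text{an affine function of }\lambda)+\chi_k(\xi_k).$$

The affine function is the same in all four quadrants. For $L_2$, $\chi_k(\xi)=2s_k\xi^2$. For $L_1$, since $2\le\lambda<L$, the function $\chi_k$ vanishes on $[-1,0]$ and is at least four times the distance to that interval.

The four values of $\lambda$ have a constant sum. The sum of their squares is

$$2\big(a^2+(A+1-a)^2\big)+2\big(b^2+(B+1-b)^2\big)+2(A+1)(B+1).$$

The terms involving $\lambda$ therefore total a constant plus $F_1(a)+F_2(b)$, for explicit integer functions $F_1$ and $F_2$.

*One segment.* By summation by parts, what remains of the cost of a segment is

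$$\sum_{k=1}^{E+1}\chi_k(\xi_k)-\sum_{k=1}^E\gamma(k)(\xi_{k+1}-\xi_k),\qquad \xi_1\le\dots\le\xi_{E+1}. \tag{5}$$

Let $\gamma^*=\max(0,\max_k\gamma(k))\le2$. Then (5) is at least

$$\chi_1(\xi_1)+\chi_{E+1}(\xi_{E+1})-\gamma^*(\xi_{E+1}-\xi_1).$$

This is at least $-\gamma^*$ for $L_1$, and at least $-(\gamma^*)^2/(4K)$ for $L_2$.

If $\gamma^*=0$, the bound is attained by $\xi=0$. Otherwise, let $\xi$ take two values and jump just after an index that maximizes $\gamma$. For $L_1$ the values $-1$ and $0$ attain the bound. For $L_2$ the values $\mp\gamma^*/(4K)$ exceed it by at most $E/(2K^2)$.

Outside the southwest quadrant, $\gamma^*=0$. Inside it, $\gamma^*=2$ if $P_{a,t}\cdot Q_{b,t}>0$, and $\gamma^*=1$ otherwise. The lower bounds for (5) thus total a constant minus $\delta I(a,b)$, where $\delta=1$ for $L_1$ and $\delta=3/(4K)$ for $L_2$.

*A matching fit.* The chosen $\xi_k$ lie in $[-1,1]$, so the values $2t-\lambda+\xi_k$ are nondecreasing along each whole chain. Give every other point the value of the last chain point below it in $\preceq_\mu$. This fit is feasible, and each anchor and band point receives the value of its own chain point.

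The excess in (5) totals zero for $L_1$, and at most $TE/(2K^2)=\delta/15$ for $L_2$. Choose $V$ so that the errors of the forces total at most $\delta/30$. The data then form a core. □

**Theorem 3.** *Assume the 2-OV hypothesis, or SETH. Fix $p\in\{1,2\}$, $0<\beta\le1$ and $\varepsilon>0$. No $O(n^{1+\beta-\varepsilon})$ algorithm finds the norm of the $L_p$ unimodal regression of $n$ distinct planar points on at most $n^\beta$ rows. This holds even with additive error 1, and even when values and positive weights are polynomially bounded integers. If $\beta\le1/2$, it also holds for complete grids.*

*Proof:* Lemma 4 rewards intersecting vectors, so we first make it reward orthogonal ones. For $X,Y\in\{0,1\}^D$ and $l\le D$, define vectors of length $E=D+1$ by

$$X^l=(X_1,\dots,X_{l-1},\,1-X_l,\,1,\,0,\dots,0),\qquad Y^l=(Y_1,\dots,Y_{l-1},\,1,\,1-Y_l,\,0,\dots,0).$$

Then $X^l\ne0$. Also $X^l\cdot Y^l=0$ exactly when $l$ is the first coordinate at which $X$ and $Y$ are both 1. The number of $l$ with $X^l\cdot Y^l>0$ is therefore $D$ if $X\cdot Y=0$, and $D-1$ otherwise.

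Take a 2-OV instance, and put $B=\lceil N^\beta\rceil$. Let $T_0=1$ for the general claim, and $T_0=B$ for the claim about grids. Arrange the first list as a table $X_{a,j}$, with $a\le A=\lceil N/T_0\rceil$ and $j\le T_0$. Split the second list into groups $Y_1,\dots,Y_B$. Repeat vectors as needed to fill the table and the groups.

For each group, apply Lemma 4 with $t=(j,l)$, $P_{a,t}=X_{a,j}^l$ and $Q_{b,t}=Y_b^l$. Then $\max I>T_0(D-1)$ exactly when some vector of the group is orthogonal to some vector of the first list. By Lemma 3, one regression norm decides this.

The instance has $O(N^\beta D^2)$ rows. When $T_0=1$ it has $O(ND^2)$ points. When $T_0=B$ and $\beta\le1/2$ it has $O(N^{1-\beta}D^2)$ columns, so we can fill the entire grid with the light observations of Lemma 3, using $O(ND^4)$ points. In either case, add columns of light observations until the number of rows is at most $n^\beta$. We still have $n\le N\,\mathrm{poly}(D)$.

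We may assume $\varepsilon\le\beta$. There are $O(N^{1-\beta})$ groups, so the supposed algorithm would solve 2-OV in $O(N^{2-\varepsilon}\mathrm{poly}(D))$ time. □

### 5.3 Four or More Dimensions

In the plane, the bands act on a chain. In four dimensions they can act on mutually incomparable points, and a small change in these can affect every other part of the fit. Appendix A uses this to prove the following.

**Theorem 4.** *Fix $d\ge4$, $p\in\{1,2\}$ and $\varepsilon>0$. Assume the $(d+1)$-OV hypothesis, or SETH. No $O(n^{d+1-\varepsilon})$ algorithm finds the norm of the $L_p$ unimodal regression of $n$ observations in $\mathbb R^d$, where design points may repeat. This holds even with additive error 1 and polynomially bounded integer values and weights.*

The exponent matches the cost of refitting given in Section 2.

## 6 Final Comments

For weighted $L_1$ and $L_2$ regression on arbitrary designs, the best exponent is 1 on the line [16]. Under SETH it is 2 in the plane, and it is $d+1$ for $d\ge4$ with polynomially bounded integer data. On complete planar grids it is $3/2$. We have not determined the exponent in dimension three.

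The upper bound used only that the losses are convex and piecewise quadratic, with $O(n)$ pieces in all and minimizers in $[\mathrm{lo},\mathrm{hi}]$. It therefore also covers quantile and Huber losses. We have not tried to minimize the logarithmic factors, and for a single row the algorithms of [16] are faster.

The lower bounds use unequal weights, and they concern norms whose relative differences are inverse polynomial. They leave open whether unweighted data, or approximation within a factor $1+\varepsilon$, admit near-linear algorithms. Finally, requiring the mode to be a design point couples the quadrants along their boundaries, and our algorithm does not address that variant.

## References

[1] Abboud, A. and Dahlgaard, S. (2016), "Popular conjectures as a barrier for dynamic planar graph algorithms", *Proc. FOCS*.

[2] Agarwal, P.K., Phillips, J.M. and Sadri, B. (2009), "Lipschitz unimodal and isotonic regression on paths and trees", arXiv:0912.5182.

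[3] Alman, J. and Vassilevska Williams, V. (2026), "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs", arXiv:2610.06783.

[4] Bille, P., Ettienne, M.B. and Gørtz, I.L. (2019), "Mergeable dictionaries with shifts", arXiv:1901.00718.

[5] Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022), "Maximum flow and minimum-cost flow in almost-linear time", *Proc. FOCS*.

[6] Chun, J., Sadakane, K. and Tokuyama, T. (2006), "Efficient algorithms for constructing a pyramid from a terrain", *IEICE Trans. Inf. Syst.* **E89-D**, pp. 783–788.

[7] Dahlgaard, S. (2016), "On the hardness of partially dynamic graph problems and connections to diameter", *Proc. ICALP*.

[8] Devroye, L. (1997), "Random variate generation for multivariate unimodal densities", *ACM Trans. Model. Comput. Simul.* **7**, pp. 447–477.

[9] Dykstra, R.L. and Robertson, T. (1982), "An algorithm for isotonic regression for two or more independent variables", *Ann. Statist.* **10**, pp. 708–716.

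[10] Farach, M. and Thorup, M. (1998), "String matching in Lempel-Ziv compressed strings", *Algorithmica* **20**, pp. 388–404.

[11] Fernandes, P.A. (2026), "Bivariate isotonic regression by dynamic programming", arXiv:2607.12629.

[12] Geng, Z. and Shi, N.-Z. (1990), "Isotonic regression for umbrella orderings", *Appl. Statist.* **39**.

[13] Kolmogorov, V., Pock, T. and Rolínek, M. (2015), "Total variation on a tree", arXiv:1502.07770.

[14] Rote, G. (2019), "Isotonic regression by dynamic programming", *Proc. SOSA*.

[15] Spouge, J., Wan, H. and Wilbur, W.J. (2003), "Least squares isotonic regression in two dimensions", *J. Optim. Theory Appl.* **117**, pp. 585–605.

[16] Stout, Q.F. (2000), "Optimal algorithms for unimodal regression", *Computing Science and Statistics* **32**. Revised as "Unimodal regression via prefix isotonic regression", *Comput. Statist. Data Anal.* **53** (2008), pp. 289–297.

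[17] Stout, Q.F. (2013), "Isotonic regression via partitioning", *Algorithmica* **66**, pp. 93–112.

[18] Stout, Q.F. (2015), "Isotonic regression for multiple independent variables", *Algorithmica* **71**, pp. 450–470.

[19] Vassilevska Williams, V. (2018), "On some fine-grained questions in algorithms and complexity", *Proc. ICM*.

[20] Williams, R. (2005), "A new algorithm for optimal 2-constraint satisfaction and its implications", *Theoret. Comput. Sci.* **348**, pp. 357–365.

## A Proof of Theorem 4

Let the lists of a $(d+1)$-OV instance be $(X_{i,a})_{a\le N}$ for $i=1,\dots,d$, and $(Y_j)_{j\le N}$. Add a coordinate 0, equal to 0 in the first list and 1 in all the others. This does not change which tuples are orthogonal. Let $U_j$ be the support of $Y_j$, so that $0\in U_j$.

Let $I(a)$ be the number of $j$ for which $X_{1,a_1},\dots,X_{d,a_d},Y_j$ are orthogonal. We build a core for $I$ with $\delta=1$, every $A_i=N$, and $O(ND)$ observations. By Lemma 3, this proves the theorem.

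**Points.** Put $J=D+N$ and $o=-J-2$. The pairs $\langle j\rangle=(-1-j,\ j-J-1)$, for $0\le j\le J$, are mutually incomparable. Define

$$\mathrm{left}(j)=(\langle j\rangle,o,o),\qquad \mathrm{right}(j)=(o,o,\langle j\rangle),\qquad \mathrm{link}(j,j')=(\langle j\rangle,\langle j'\rangle),$$

with any further coordinates equal to $o$. The only order relations among these points are that $\mathrm{link}(j,j')$ lies above $\mathrm{left}(j)$ and $\mathrm{right}(j')$.

**Hubs.** Put $K=2N^2$, $L=d(2N+2)$ and $G=16K(N+1)$. For $0\le l\le D$, hub $l$ consists of $\mathrm{left}(l)$, $\mathrm{right}(l)$ and $\mathrm{link}(l,l)$, carrying the forces $-G$, $-G$ and $2G$. If the first two have fitted values $u$ and $u'$, these forces cost at least $G|u-u'|$.

Also place an anchor at $\mathrm{left}(l)$:

- For $L_2$, it is one observation with value 0 and weight $2K$.
- For $L_1$, it consists of $L$ observations with values $-1,\dots,-L$ and weight $2K$, together with the force $-(2L+2)K$.

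Up to a constant, the $L_1$ anchor is a convex function that interpolates $2Ku^2$ linearly between the integers of $[-L,0]$. So in either metric, for an integer $1\le\lambda<L$, the cost of the anchor plus $4K\lambda u$ is at least

$$\text{constant}-2K\lambda^2+2K|u+\lambda|^p, \tag{6}$$

with equality at $u=-\lambda$. Copy the hubs into all $2^d$ corners by the reflections $x_i\mapsto2N+2-x_i$.

**Bands.** For $1\le a\le N$ let $\Lambda_{i,l}(a)=2a+1-X_{i,a}(l)$. Let $\Lambda_{i,l}(0)=0$ and $\Lambda_{i,l}(N+1)=2N+2$. Each of these sequences is strictly increasing.

For direction $i$ and hub $l$, start from $\mathrm{right}(l)$ if $i\le2$, and from $\mathrm{left}(l)$ if $i\ge3$. For $a=1,\dots,N+1$, replace coordinate $i$ by $2a-1$ and put the force $4K(\Lambda_{i,l}(a)-\Lambda_{i,l}(a-1))$ there. Copy these points by all reflections in the other $d-1$ coordinates.

For a mode of type $a$, a band point is comparable only with band points on its own line and with the hub point on that line in its orthant, which lies below it. In each orthant, the band forces on hub $l$ total $4K\lambda$, where

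$$\lambda=\sum_i\lambda_i,\qquad \lambda_i\in\{\Lambda_{i,l}(a_i),\ 2N+2-\Lambda_{i,l}(a_i)\},$$

and the choice of $\lambda_i$ depends on the side of $\mu_i$. The forces acting through $\mathrm{right}(l)$ total at most $G$. The term $G|u-u'|$ therefore lets us charge all band forces at the value $u$, and (6) bounds the cost of the hub with its bands.

The two choices of $\lambda_i$ have a constant sum. Hence the cross terms of $\lambda^2$ add up to a constant over the $2^d$ orthants. The terms $-2K\lambda^2$ thus total a constant plus a sum of explicit integer functions of the individual $a_i$.

**Tests.** In the lowest corner only, and for each $j\le N$, put the force $1$ at $\mathrm{link}(l,D+j)$ for every $l\in U_j$. Put the force $-(|U_j|-1)$ at $\mathrm{right}(D+j)$, omitting it if it is zero.

Let $u_l$ be the fitted value at $\mathrm{left}(l)$. Bound one link below by $\max_{l\in U_j}u_l$, and the others by the value at $\mathrm{right}(D+j)$. This shows that test $j$ costs at least $\max_{l\in U_j}u_l$. Equality holds when all of its points take that value.

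In the lowest corner, the value of $\lambda$ for hub $l$ is

$$\lambda^{(l)}=2\sum_ia_i+\#\{i:X_{i,a_i}(l)=0\}.$$

The count equals 1 for $l=0$. It equals 0 for some $l\in U_j$ exactly when the tuple with $Y_j$ is not orthogonal. Hence

$$\sum_j\max_{l\in U_j}\big(-\lambda^{(l)}\big)=-2N\sum_ia_i-I(a).$$

Suppose that the largest deviation $|u_l+\lambda^{(l)}|$ in this corner is $\xi$. The tests then gain at most $N\xi$, while (6) charges at least $2K\xi^p$. The net gain is at most $1/16$. This is the lower bound required of a core.

For the upper bound, give every hub and its band points the value $-\lambda$, and give test $j$ the value $\max_{l\in U_j}(-\lambda^{(l)})$. This fit is feasible and has values in $[-L,L]$. It attains equality in (6) and in every test, apart from the errors of the forces. A polynomially large $V$ makes those errors total at most $1/10$. □
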